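# Extreme quantile regression from block maxima and their concomitants: limit law, feasible block sizes and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent approach to extreme quantile regression keeps the largest response in each of $n$ blocks of size $m$, together with the covariate observed with it, and fits a generalized extreme value (GEV) distribution to these pairs with forest weights. We determine what such data reveal about the conditional tail. Given its covariate, the maximum has a transformed gamma limit, and the only GEV law among these limits is that of the unconditional maximum. The consistency theorem announced for the weighted likelihood estimator therefore fails, already in a linear model with Gumbel errors. No other estimator can replace it: consistent estimation of extreme conditional quantiles from the pairs requires $m=o(\log n)$, the opposite of the usual condition. For heavy tails this requirement is also sufficient, and we find the exact minimax rates, uniformly in the block size, with and without a record of the remaining covariates. The rates are attained by weighting the maxima according to their ranks. The forest version of this estimator is asymptotically normal and gives confidence intervals beyond the range of the data.

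## 1 Introduction

Let $Y$ be a real response and $X$ a covariate in $\mathbb R^p$. Extreme quantile regression seeks the quantile $\mathcal Q_x(\tau)$ of the conditional distribution function $F_x$ of $Y$ given $X=x$, at a level $\tau$ so high that few observations or none exceed it. An estimator must both localize in $x$ and extrapolate in $\tau$.

Existing methods rely on linear quantile models (Chernozhukov, 2005), on kernel smoothing (Daouia et al., 2013), or on generalized Pareto fits combined with a learning algorithm (Velthoen et al., 2023; Gnecco et al., 2024). Vidagbandji et al. (2025, 2026a, 2026b) proposed a block maxima counterpart of the last group. They divide an independent sample of size $N=nm$ into $n$ blocks. From each block they keep the largest response and its *concomitant*, the covariate observed with it. They then maximize a GEV likelihood weighted by the forest of Athey et al. (2019). Their third paper states that this estimator is consistent under the condition $m/\log n\to\infty$ of Dombry (2015), and leaves asymptotic normality and the choice of $m$ open.

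That argument identifies the law of the maximum, given that its concomitant equals $x$, with $F_x^m$. This is right when a whole block shares one covariate value; see Bücher et al. (2025) for regression with one covariate per block. It is not right for an independent sample, where the other $m-1$ responses have covariates of their own. It is thus unclear whether the conditional tail can be learned from these data at all.

Three lines of work bear on this question. The first studies limit laws of concomitants of extremes (Nagaraja and David, 1994; Ledford and Tawn, 1998; Khorrami Chokami and Kratz, 2023), rather than estimation of $F_x$. The second concerns competing risks and auctions in which only the winner is seen (Berman, 1963; Athey and Haile, 2002). There, Menzel and Morganti (2013) and Cherapanamjeri et al. (2022) showed that recovering a whole distribution becomes exponentially harder as the number of bidders grows. We borrow two devices from the latter paper: weighting by the empirical distribution of the maxima, and hiding mass at the bottom of the support. In those models the upper part of each distribution is easy to estimate. Here it is not, because the covariate distribution is unknown. The third line studies exceedances of a common threshold. Under proportional tails, their size is asymptotically independent of the covariate (Einmahl et al., 2016; Bobbia et al., 2020). When the tail index varies, they concentrate where the tail is heaviest, which worsens the error bound of a local estimator elsewhere (Yang, 2025).

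Our main contribution is the exact minimax rate for these data. Consider heavy tails with Hölder smoothness $s$ in $x$ and second-order exponent $\beta$. Let $v_m$ be the probability that a response at $x$ exceeds the median block maximum. For $1-\tau\le1/N$, and as long as $Nv_m$ grows like a power of $N$, the optimal error for $\log\mathcal Q_x(\tau)$ is of order

$$
\Big\{N^{-\frac1{2+p/s+1/\beta}}+(Nv_m)^{-\frac1{2+p/s}}\Big\}\log\frac1{1-\tau}\;+\;n^{-\frac{s}{m(s+p)}} .
$$

The first term is present even with the complete sample, and combines the rates of Hall and Welsh (1984) and Stone (1980). The other two are caused by taking maxima. The second arises because large responses elsewhere mask those near $x$. The third is the cost of not seeing the other covariates, and it disappears if they are recorded. It tends to zero exactly when $m=o(\log n)$. We also identify the limit law of the maximum given its concomitant, give a counterexample to the announced consistency theorem, and prove consistency and asymptotic normality for a corrected forest estimator.

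Section 2 describes the data and the estimators. Section 3 states the results, Section 4 proves them, and Section 5 concludes. Two technical lemmas are proved in the appendices.

## 2 Proposed method

### 2.1 Block maxima and their concomitants

Let $(X_i,Y_i)$, $1\le i\le N=nm$, be independent with law $P$ on $\mathcal X\times\mathbb R$, where $\mathcal X=[0,1]^p$ carries the maximum norm. Every $F_x$ is assumed continuous. Write $F$ for the distribution function of $Y$, and put $S_x=1-F_x$, $S=1-F$ and $H=F^m$. The target point $x$ is fixed, and $x'$ denotes a generic point of $\mathcal X$.

Let $Z_k$ be the largest response in block $k$ and $X_k^*$ its concomitant. We consider two sets of observations:

- $\mathcal O^-$ consists of the pairs $(X_k^*,Z_k)$, $1\le k\le n$.
- $\mathcal O^+$ also contains all $N$ covariates and the position of each maximum.

An observation with response $y$ is the largest in its block with probability $F(y)^{m-1}$. This gives the classical formula (David and Nagaraja, 2003)

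$$
\mathbb P(X^*\in dx',\,Z\in dy)=mF(y)^{m-1}P(dx',dy).\tag{1}
$$

The law of $Z$ given $X^*=x$ is therefore

$$
F_m^*(dy\mid x)=\frac{F(y)^{m-1}F_x(dy)}{\pi_m(x)},\qquad \pi_m(x)=\int F^{m-1}\,dF_x .\tag{2}
$$

Let $G_\gamma(z)=\exp\{-(1+\gamma z)_+^{-1/\gamma}\}$, with domain of attraction $\mathcal D(G_\gamma)$. For $\theta=(\mu,\sigma,\xi)$, let $G_\theta(y)=G_\xi((y-\mu)/\sigma)$, with log-density $\ell_\theta$. Suppose that $F_x^m(a_m(x)z+b_m(x))\to G_{\xi(x)}(z)$. Theorem 1 of Vidagbandji et al. (2026b) asserts that $L_n(\theta)=\sum_kw_k\ell_\theta(Z_k)$, with forest weights $w_k$, has local maximizers satisfying

$$
\hat\xi\to\xi(x),\qquad\frac{\hat\mu-b_m(x)}{a_m(x)}\to0,\qquad\frac{\hat\sigma}{a_m(x)}\to1\qquad\text{in probability.}\tag{3}
$$

### 2.2 A rank-weighted forest estimator

Formula (1) can be inverted, because $F^{m-1}=H^{1-1/m}$ and $H$ is the distribution function of the maxima. Let $r_k$ be the rank of $Z_k$ in increasing order, and put $\omega_k=(n/r_k)^{1-1/m}$.

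Let $R_1,\dots,R_B$ be the leaves containing $x$ in a forest of $B$ trees. Let $N_b$ count how many of all $N$ covariates lie in $R_b$. With $0/0=0$, define

$$
W_k=\frac{\omega_k}B\sum_{b=1}^B\frac{\mathbf 1\{X_k^*\in R_b\}}{N_b},\qquad \hat S_x(y)=\sum_{k}W_k\mathbf 1\{Z_k>y\}.
$$

For heavy tails we extrapolate from a threshold $u\ge1$, following Hill (1975) and Weissman (1978):

$$
\hat\xi=\frac{\sum_{Z_k>u}W_k\log(Z_k/u)}{\hat S_x(u)},\qquad \widehat{\mathcal Q}_x(\tau)=u\Big(\frac{\hat S_x(u)}{1-\tau}\Big)^{\hat\xi}.\tag{4}
$$

The leaves and $u$ are treated as nonrandom. They may be computed from separate blocks, on which one then conditions.

The minimax rates are attained with a single leaf, chosen as follows. The constants $s,\beta,L$ are those of Assumption 2 below. For $0<t\le1$, let

$$
A(t)=\{x'\in\mathcal X:\|x'-x\|^s\le t\}.
$$

Its volume $|A(t)|$ lies between $t^{p/s}$ and $2^pt^{p/s}$. For $j\ge0$, put

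$$
\rho_j=2^jN^{-1/(2+p/s+1/\beta)},\qquad l_j=\lceil\rho_j^{-2}\rceil,\qquad \eta=n^{-s/(m(s+p))}.
$$

1. Use the first $\lfloor n/2\rfloor$ pairs. Let $\tilde z$ be the larger of $1$ and the median of their maxima. Let $J$ be the least $j$ with $\rho_j\le1$ such that $A(\rho_j)\times[\tilde z,\infty)$ contains at least $l_j$ of them. Let $u$ be the $l_J$-th largest maximum in that set.
2. Apply (4) to the other blocks, which contain $N'$ observations, with the leaf $R_1=A(\rho_J)$. Call the results $\hat\xi$ and $\widehat{\mathcal Q}^+_x(\tau)$.
3. Using all pairs, let $\hat f$ be the projection on $[1/L,L]$ of $(N|A(\eta)|)^{-1}\sum_k\omega_k\mathbf 1\{X_k^*\in A(\eta)\}$. Replacing the count $N_1$ in Step 2 by $N'|R_1|\hat f$ gives $\widehat{\mathcal Q}^-_x(\tau)$.

Undefined estimates are set to $1$. The count $N_1$ cancels in $\hat\xi$, so $\hat\xi$ and $\widehat{\mathcal Q}_x^-$ use only $\mathcal O^-$.

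## 3 Main results

We begin with the limit of (2). Let $\Gamma_\alpha$ be a gamma variable with shape $\alpha$ and scale $1$. Gamma limits of exponentially tilted laws are classical (Feller, 1971; Balkema et al., 1999), and (2) is such a tilt in the variable $-\log F(Y)$.

**Theorem 1 (Limit law).** *Suppose that $F^m(a_mz+b_m)\to G_\gamma(z)$ for some $\gamma\in\mathbb R$, and that $F_x$ and $F$ have the same upper endpoint. Put $V_x(v)=\mathbb P(-\log F(Y)\le v\mid X=x)$.*

*Under $F_m^*(\cdot\mid x)$, the variable $(Z-b_m)/a_m$ has a nondegenerate limit if and only if $V_x$ is regularly varying at $0$ with an index $\alpha\in(0,\infty)$. The limit is then the law of*

$$
(\Gamma_\alpha^{-\gamma}-1)/\gamma\qquad(-\log\Gamma_\alpha\text{ if }\gamma=0).
$$

*It is a GEV law if and only if $\alpha=1$, in which case it is $G_\gamma$.*

If $\gamma>0$ and $F_x\in\mathcal D(G_{\xi(x)})$ with $\xi(x)>0$, then $V_x(v)=S_x(F^{\leftarrow}(e^{-v}))$ is regularly varying with index $\alpha=\gamma/\xi(x)$. So the GEV model is wrong wherever the tail is lighter than the marginal tail. Where the model is right, the limit does not depend on $x$. We examine this second case under the following condition (Einmahl et al., 2016; Bobbia et al., 2020).

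**Assumption 1 (Proportional tails).** We have $F\in\mathcal D(G_\gamma)$ for some $\gamma\in\mathbb R$. As $y$ increases to the upper endpoint of $F$, the ratio $S_{x'}(y)/S(y)$ converges uniformly in $x'$ to a positive continuous function $\lambda(x')$.

Then $F_x^m(a_mz+b_m)\to G_\gamma(z)^{\lambda(x)}$. Since $\mathbb E\lambda(X)=1$, a nonconstant $\lambda$ exceeds $1$ somewhere.

Call the weights $(w_k^b)_k$ of a tree *honest* if they are nonnegative, sum to one, and have the following property: given the concomitants and these weights, the maxima with positive weight are independent with laws $F_m^*(\cdot\mid X_k^*)$. This holds when the responses used for splitting receive no weight.

**Theorem 2 (Inconsistency and its correction).** *Let Assumption 1 hold, and let $n,m\to\infty$.*

*(a) Let $w_k=B^{-1}\sum_bw_k^b$, where every tree is honest and $\max_{b,k}w_k^b\le\epsilon_n\to0$. Then*

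$$
\sup_y\Big|\sum_kw_k\mathbf 1\{Z_k\le y\}-F^m(y)\Big|\to0\quad\text{in probability.}
$$

*If $\lambda(x)>1$, no sequence of local maximizers of $L_n$ with finite likelihood satisfies (3).*

*(b) Put $q=\min_b\mathbb P(X\in R_b)$. If $\max_b\operatorname{diam}R_b\to0$, $nq\to\infty$ and $\log B=o(Nq)$, then*

$$
\sup_y\big|e^{-m\hat S_x(y)}-F_x^m(y)\big|\to0\quad\text{in probability.}
$$

*The GEV law that matches the quantiles of $e^{-m\hat S_x}$ at the levels $e^{-1},e^{-1/2},e^{-1/4}$ has parameters satisfying (3).*

**Remark 1 (A counterexample).** Let $X$ be uniform on $[0,1]$, and let $Y-X$ be standard Gumbel and independent of $X$. Then $a_m(x)=1$, $b_m(x)=x+\log m$ and $\lambda(x)=e^x/(e-1)$. By Theorem 2(a), statement (3) fails for every $x>\log(e-1)$.

Yet the assumptions of Vidagbandji et al. (2026b) hold. The density of $(X^*,Z-\log m)$ at $(x',z)$ is

$$
e^{x'}F(z+\log m)^{m-1}\exp(-z-e^{x'-z}/m).
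$$

It lies between $\exp(-z-e^{1-z})$ and $\exp(1-z-e^{-z})$, and its logarithmic derivative in $x'$ is bounded by $1+e^{1-z}$ in absolute value. These bounds give the density, Lipschitz, equicontinuity and moment conditions of their Assumption 4. The Lipschitz condition also holds for $F_x^m$. Their conditions on the forest are met by splitting subsamples of size $n^{2/3}$ at covariate medians until the leaves contain about $n^{1/2}$ points.

Theorem 2(b) uses all the covariates. The next result shows that the pairs alone cannot suffice, whatever the type of the tail. Note that (3) implies $S_x(\hat\mu)/(1-\tau)\to1$ for $\tau=e^{-1/m}$.

**Theorem 3 (Two obstructions).** *Let $X$ have a positive continuous density, and let $n\to\infty$.*

*(a) Suppose that $m/\log n$ does not tend to zero. Arbitrarily close to $P$ in total variation there are two fixed laws, with conditional tails proportional to those of $P$, that have the following property. For any $\tau_n\to1$, no estimator $\widehat{\mathcal Q}$ based on $\mathcal O^-$ satisfies $S_x(\widehat{\mathcal Q})/(1-\tau_n)\to1$ in probability under both.*

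*(b) Suppose that $n\mathbb P(X^*\in A)\to0$. Let $P'$ be obtained from $P$ by replacing $F_{x'}$, $x'\in A$, with stochastically smaller laws. Then the total variation distance between the laws of $\mathcal O^+$ under $P$ and $P'$ tends to zero.*

For example, (b) applies if $m/\log n\to\infty$ and the conditional endpoints on $A$ are bounded by some $y$ with $F(y)<1$.

**Remark 2.** The smallest block maximum lies near the quantile of $F$ of level $n^{-1/m}$, and part (a) exploits the unseen mass below it. This level is about $0.56$ for $(n,m)=(2000,13)$ and $0.72$ for $(n,m)=(1200,22)$. These are the sizes in the second simulation and, approximately, in the application of Vidagbandji et al. (2026b).

We now turn to rates for heavy tails. Fix $s\in(0,1]$, $\beta>0$ and $L>1$.

**Assumption 2 (The class $\mathcal P(L)$).** The covariate has a density $f$. For all $x'$ and all $y\ge1$,

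$$
S_{x'}(y)=S_{x'}(1)\exp\Big(-\int_1^yg(t,x')\frac{dt}t\Big),\qquad\Big|g(y,x')-\frac1{\xi(x')}\Big|\le LS_{x'}(y)^\beta .
$$

The functions $f$, $x'\mapsto S_{x'}(1)$ and $g(y,\cdot)$ take values in $[1/L,L]$ and are $s$-Hölder with constant $L$.

Below $y=1$, only continuity of $F_{x'}$ is required. Define

$$
z_m=\inf\{y\ge1:H(y)\ge\tfrac12\},\qquad v_m=S_x(z_m),\qquad \rho=\max\big\{\rho_0,\,(Nv_m)^{-1/(2+p/s)}\big\}.
$$

Fix $\delta\in(0,1)$. Call $(n,m,P)$ *admissible* if $m\ge3$, $P\in\mathcal P(L)$ and $Nv_m\ge N^\delta$.

**Theorem 4 (Minimax rates).** *Consider the three inequalities*

$$
|\hat\xi-\xi(x)|\le C\rho,\tag{5}
$$

$$
\Big|\log\frac{\widehat{\mathcal Q}_x^+(\tau)}{\mathcal Q_x(\tau)}\Big|\le C\rho\log\frac1{1-\tau},\tag{6}
$$

$$
\Big|\log\frac{\widehat{\mathcal Q}_x^-(\tau)}{\mathcal Q_x(\tau)}\Big|\le C\Big(\rho\log\frac1{1-\tau}+n^{-\frac s{m(s+p)}}\Big).\tag{7}
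$$

*(a) For each $\epsilon>0$ there are $C$ and $N_0$ with the following property. For every admissible $(n,m,P)$ with $N\ge N_0$, the estimators of Steps 1–3 satisfy (5)–(7) for all $\tau\in[1-1/N,1)$, with probability at least $1-\epsilon$.*

*(b) There are $c>0$ and $N_0$ with the following property. Let $(n,m,P)$ be admissible with $N\ge N_0$, and let $\tau\in[1-1/N,1)$. Take any estimators $\hat\xi,\widehat{\mathcal Q}_x^+$ based on $\mathcal O^+$ and any estimator $\widehat{\mathcal Q}_x^-$ based on $\mathcal O^-$. Then each of (5)–(7), with $C=c$ and $\rho=\rho(P)$, fails with probability at least $1/4$ under some law in*

$$
\mathcal U(P)=\{P'\in\mathcal P(2L):v_m(P')\ge v_m(P)/2\}.
$$

*If $\rho=\rho_0$, this remains true of (5) and (6) for estimators based on the complete sample.*

Part (a), applied with $2L$ and $\delta/2$, holds uniformly on $\mathcal U(P)$. The bounds thus match around every admissible law, with no logarithmic gap. The estimators do not require knowledge of $v_m$.

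**Corollary 1 (Feasible block sizes).** *Fix $P\in\mathcal P(L)$, and put $\xi_*=\max_{x'}\xi(x')$ and $\alpha=\xi_*/\xi(x)$. Let $n\to\infty$, $m\ge3$ and $\log m/\log N\to\kappa$. Put $\kappa_0=1/(1+2\beta+\beta p/s)$.*

1. *If $\kappa\alpha<\kappa_0$, then $\mathcal O^+$ gives the same rates as the complete sample.*
2. *If $\kappa_0<\kappa\alpha<1$, the optimal rate for $\xi(x)$ is $N^{-(1-\kappa\alpha)/(2+p/s)+o(1)}$.*
3. *If $\kappa\alpha>1$, no estimator of $\xi(x)$ based on $\mathcal O^+$ is consistent throughout $\mathcal P(2L)$.*
4. *Let $\tau=1-1/N$. An estimator based on $\mathcal O^-$ with $\widehat{\mathcal Q}/\mathcal Q_x(\tau)\to1$ in probability throughout $\mathcal P(2L)$ exists if and only if $m=o(\log n)$.*

*Proof.* Assumption 2 gives $-\log S_{x'}(y)=\log y/\xi(x')+O(1)$ uniformly, and shows that $1/\xi$ is $s$-Hölder. Hence $-\log S(y)\sim\log y/\xi_*$ and $v_m=N^{-\kappa\alpha+o(1)}$. Theorem 4 now gives statements 1 and 2 and the sufficiency in 4. Necessity in 4 follows from Theorem 3(a), whose two laws lie in $\mathcal P(2L)$ by Lemma 4 below.

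For statement 3, define $P_1$ by subtracting $a(a-\|x'-x\|^s)_+$ from $g(y,x')$. For small $a>0$, the law $P_1$ belongs to $\mathcal P(2L)$ and has a different index at $x$. Its conditional laws are stochastically larger on $A(a)$ and unchanged elsewhere. With $y=m^{\xi_*-a}$,

$$
n\mathbb P_1(X^*\in A(a))\le ne^{-mS(y)}+N\sup_{x'\in A(a)}S_{1,x'}(y).
$$

The first term tends to zero because $mS(y)$ grows like a power of $N$. The second is at most $N^{1-\kappa\alpha+O(a)+o(1)}$, which tends to zero for small $a$. Apply Theorem 3(b) to $P_1$. ∎

In this model, enlarging the blocks never improves the optimal rate. The threshold controls the bias, and the block size only limits how much of the tail is seen.

Finally, we return to a general forest. Put

$$
K(x')=\frac1B\sum_b\frac{\mathbf 1\{x'\in R_b\}}{\mathbb P(X\in R_b)},\qquad n_e=\frac{NS_x(u)}{\mathbb EK(X)^2}.
$$

The number $n_e$ is the effective number of exceedances. Let $\Delta$ be the supremum of $|S_{x'}(1)-S_x(1)|$ and $|g(y,x')-g(y,x)|$ over $x'\in\bigcup_bR_b$ and $y\ge1$. Coordinates on which the tail does not depend contribute nothing to $\Delta$.

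**Assumption 3 (Forest and threshold).** We have $u\ge1$, $H(u)\ge1/4$ and

$$
\sqrt{n_e}\,\big(\Delta+S_x(u)^\beta\big)\to0,\qquad\Delta\log u\to0,
$$

$$
n_e=o(n),\qquad n_e\log(2B)=o(Nq),\qquad\sqrt{n_e}=o\big(NqS_x(u)\big).
$$

**Theorem 5 (Asymptotic normality).** *Let Assumptions 2 and 3 hold, with any sequence of block sizes. Suppose that $1-\tau\le S_x(u)^{1+c}$ for some $c>0$. Put*

$$
\widehat{\mathrm{se}}^{\,2}=\hat S_x(u)^{-2}\sum_{Z_k>u}W_k^2\big(\log(Z_k/u)-\hat\xi\big)^2 .
$$

*Then the estimators (4) satisfy*

$$
\frac{\hat\xi-\xi(x)}{\widehat{\mathrm{se}}}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{\log\{\widehat{\mathcal Q}_x(\tau)/\mathcal Q_x(\tau)\}}{\widehat{\mathrm{se}}\,\log\{\hat S_x(u)/(1-\tau)\}}\xrightarrow{d}\mathcal N(0,1).
$$

Along any admissible sequence, Assumption 3 holds for the leaf $A(\rho)$ and any threshold with $n_e\to\infty$ and $n_e\rho^2\to0$. The length of the resulting intervals can thus be within an arbitrarily slowly growing factor of the minimax rate.

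## 4 Proofs

**Notation.** The letters $c,C$ denote positive constants. Under Assumption 2 they, and the constants in $\asymp$, depend only on $p,s,\beta,L,\delta$. We let $(n,m,P)$ vary freely within the hypotheses as $N\to\infty$, so that our $O_{\mathbb P}$ bounds are uniform.

Put $\tilde W_k=N^{-1}K(X_k^*)F(Z_k)^{1-m}$. Note that $\mathbb EK(X)=1$ and $K\le1/q$. By (1), for $j\ge1$,

$$
\mathbb E\sum_k\tilde W_k^{\,j}\psi(Z_k)=N^{1-j}\,\mathbb E\big[K(X)^jF(Y)^{(1-m)(j-1)}\psi(Y)\big].\tag{8}
$$

Under Assumption 2, for $1\le y\le y'$,

$$
(y'/y)^{-L}\le S_{x'}(y')/S_{x'}(y)\le(y'/y)^{-1/L},\tag{9}
$$

and the same bounds hold for $S$. For $x'$ in the leaves,

$$
\big|\log\{S_{x'}(y)/S_x(y)\}\big|\le\Delta\,(L+\log y).\tag{10}
$$

For $x'\in A(t)$, this holds with $Lt$ in place of $\Delta$. For admissible triples there is a constant $\delta'\in(0,1/2)$ such that

$$
\rho\le N^{-\delta'},\qquad N\rho^{2+p/s}\min(\rho^{1/\beta},v_m)=1,\qquad\log z_m\le L\log N.\tag{11}
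$$

**Lemma 1.** *Suppose that $H(u)$ is bounded away from zero and that $\varepsilon:=n^{-1/2}+\{\log(2B)/(Nq)\}^{1/2}\to0$. Then $W_k=(1+e_k)\tilde W_k$ whenever $Z_k>u$, with $\max_k|e_k|=O_{\mathbb P}(\varepsilon)$.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_k|r_k/n-H(Z_k)|=O_{\mathbb P}(n^{-1/2})$. Hence $\omega_kF(Z_k)^{m-1}=1+O_{\mathbb P}(n^{-1/2})$ uniformly over $Z_k>u$. By the Chernoff bound, for $t\le1$, the probability that $|N_b/\mathbb EN_b-1|>t$ for some $b$ is at most $2Be^{-Nqt^2/3}$. All terms of $W_k$ are nonnegative, so the claim follows. ∎

### 4.1 The limit law and its consequences

**Proof of Theorem 1.** Write $V=V_x$ and $\hat V(t)=\int e^{-tv}V(dv)$, so that $\pi_m=\hat V(m-1)$. We use two results from Feller (1971, Sections XIII.5 and VIII.8).

- If $V$ is regularly varying at $0$ with index $\alpha\ge0$, then $\hat V(t)\sim\Gamma(1+\alpha)V(1/t)$ as $t\to\infty$.
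- If $c_{m+1}/c_m\to1$, and $c_mV(v/m)$ converges on a dense set to a limit that is finite and positive on some interval, then $V$ is regularly varying at $0$.

Put $\tilde Z=(Z-b_m)/a_m$, $\varphi_m(z)=-(m-1)\log F(a_mz+b_m)$ and $E_m=\varphi_m(\tilde Z)$. The nonincreasing functions $\varphi_m$ converge to $\varphi=-\log G_\gamma$, which is continuous with values in $[0,\infty]$. By (2),

$$
\mathbb E(e^{-tE_m}\mid X^*=x)=\hat V\big((m-1)(1+t)\big)\big/\hat V(m-1).\tag{12}
$$

If $V$ has index $\alpha>0$, this tends to $(1+t)^{-\alpha}$, so $E_m\to\Gamma_\alpha$ in law. Since

$$
\{E_m>\varphi_m(z)\}\subset\{\tilde Z\le z\}\subset\{E_m\ge\varphi_m(z)\},
$$

the distribution function of $\tilde Z$ tends to $\mathbb P(\Gamma_\alpha>\varphi(z))$, as claimed.

Conversely, suppose that $\tilde Z$ has a nondegenerate limit $T$. Let $y^*$ be the common endpoint. By (2), $Z\to y^*$ in probability, so $\pi_{m+1}/\pi_m=\mathbb E(F(Z)\mid X^*=x)\to1$. We have $b_m/a_m\to1/\gamma$ if $\gamma>0$, and $(y^*-b_m)/a_m\to-1/\gamma$ if $\gamma<0$ (de Haan and Ferreira, 2006, Chapter 1). Thus $T$ lies in the closed support of $G_\gamma$, where $\varphi$ is injective. It follows that $E_m$ converges to the nondegenerate law $\nu$ of $\varphi(T)$. At continuity points,

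$$
\pi_m^{-1}V\big(v/(m-1)\big)\to\int_{[0,v]}e^t\,\nu(dt).
$$

This limit is finite, and it is positive for large $v$. So $V$ is regularly varying. Its index is not zero, since (12) would then give $E_m\to0$.

Finally, suppose that the limit is a GEV law. It has the same support as $G_\gamma$, so it equals $\exp(-C\varphi^r)$ for some $C,r>0$. Then $\mathbb P(\Gamma_\alpha>v)=\exp(-Cv^r)$ for all $v>0$. Letting $v\to\infty$ gives $C=r=1$, and hence $\alpha=1$. ∎

**Proof of Theorem 2.** (a) Assumption 1 gives $V_{x'}(v)/v\to\lambda(x')$ uniformly as $v\to0$, and hence $V_{x'}(v)\le Cv$. By dominated convergence,

$$
t\hat V_{x'}(t)=\int_0^\infty e^{-v}\,tV_{x'}(v/t)\,dv\to\lambda(x')
$$

uniformly in $x'$. Applying (12) along arbitrary sequences of points shows that $F_m^*(a_mz+b_m\mid x')\to G_\gamma(z)$ uniformly in $x'$.

By honesty, $\sum_kw_k^b\mathbf 1\{Z_k\le a_mz+b_m\}$ has conditional mean $G_\gamma(z)+o(1)$ and conditional variance at most $\epsilon_n$. It therefore converges in $L^1$, uniformly in $b$, and so does its average over $b$. Monotonicity, together with the continuity of $G_\gamma$, makes the convergence uniform in $z$. This proves the first claim.

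For $r>0$, the power $G_\theta^r$ is a GEV law with the same shape, and its parameters are continuous in $r$. Its log-density is $\ell_\theta+\log r+(r-1)\log G_\theta$. Differentiating at $r=1$ shows that a local maximizer $\hat\theta$ satisfies

$$
-\sum_kw_k\log G_{\hat\theta}(Z_k)=1.
$$

If (3) held, we would have $\sup_y|G_{\hat\theta}(y)-H(y)^{\lambda(x)}|\to0$ in probability. By the first claim, the weighted empirical law of the $H(Z_k)$ tends to the uniform law. For every $M>0$ we would then obtain

$$
1\ge\sum_kw_k\min\{-\log G_{\hat\theta}(Z_k),M\}\xrightarrow{\mathbb P}\lambda(x)\big(1-e^{-M/\lambda(x)}\big).
$$

This is impossible for large $M$ if $\lambda(x)>1$.

(b) Fix $z$ with $0<G_\gamma(z)<1$, and put $y=a_mz+b_m$. By (8), the variable $m\sum_k\tilde W_k\mathbf 1\{Z_k>y\}$ has mean

$$
m\,\mathbb E[K(X)S_X(y)]\to-\lambda(x)\log G_\gamma(z).
$$

Its variance is at most this mean divided by $nqH(y)$. Lemma 1 now gives $e^{-m\hat S_x(y)}\to G_\gamma(z)^{\lambda(x)}$ in probability, and monotonicity gives uniformity.

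Let $y_0,y_1,y_2$ be the three quantiles. It follows that $(y_j-b_m(x))/a_m(x)\to(2^{j\gamma}-1)/\gamma$ in probability. As in Pickands (1975), the matching parameters are

$$
\hat\mu=y_0,\qquad\hat\xi=\log_2\frac{y_2-y_1}{y_1-y_0},\qquad\hat\sigma=\frac{(y_1-y_0)\hat\xi}{2^{\hat\xi}-1},
$$

with the usual conventions at zero. They satisfy (3). ∎

### 4.2 Upper bounds and asymptotic normality

**Proposition 1.** *Let $P\in\mathcal P(L)$, $u\ge1$ and $H(u)\ge1/4$. Suppose that $n_e\to\infty$, $\varepsilon\to0$ and $\Delta(1+\log u)\to0$. Put $d=\Delta+S_x(u)^\beta+\varepsilon$. There are centred i.i.d. variables $\zeta_1,\dots,\zeta_n$ with*

$$
n\mathbb E\zeta_1^2\asymp n_e^{-1},\qquad n\mathbb E\zeta_1^4\le Cn_e^{-1}\{NqS_x(u)\}^{-2},\tag{13}
$$

*such that*

$$
\hat\xi-\xi(x)=(1+o_{\mathbb P}(1))\sum_k\zeta_k+O_{\mathbb P}(d).\tag{14}
$$

*Moreover, $\hat S_x(u)/S_x(u)\to1$ in probability and, uniformly over $1-\tau\le S_x(u)$,*

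$$
\log\frac{\widehat{\mathcal Q}_x(\tau)}{\mathcal Q_x(\tau)}=(\hat\xi-\xi(x))\log\frac{\hat S_x(u)}{1-\tau}+O_{\mathbb P}\big(n_e^{-1/2}+d+\Delta\log u\big).\tag{15}
$$

*Proof.* Define

$$
\bar S=\mathbb E[K(X)S_X(u)],\qquad\bar\xi=\bar S^{-1}\mathbb E\big[K(X)\log(Y/u);\,Y>u\big].
$$

By (10), both $\bar S$ and $S_{x'}(u)$, for $x'$ in the leaves, equal $S_x(u)\{1+O(\Delta(1+\log u))\}$.

Given $X=x'$ in the leaves and $Y>u$, the variable $\log(Y/u)$ has a hazard rate in $[1/L,L]$. This rate differs from $1/\xi(x)$ by at most $\Delta+LS_x(u)^\beta$. Comparison with exponential laws shows that its moments are bounded and that

$$
|\bar\xi-\xi(x)|\le L^2\{\Delta+LS_x(u)^\beta\}.
$$

Its density is at most $L$, so its variance is at least $1/(12L^2)$.

Put $\zeta_k=\tilde W_k\{\log(Z_k/u)-\bar\xi\}/\bar S$ if $Z_k>u$, and $\zeta_k=0$ otherwise. Above $u$ we have $1\le F^{1-m}\le4$. Formula (8) therefore gives $\mathbb E\zeta_k=0$, the bounds (13), and

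$$
\mathbb E\sum_k|\zeta_k|\le C,\qquad\mathbb E\sum_{Z_k>u}\tilde W_k=\bar S,\qquad\mathbb E\sum_{Z_k>u}\tilde W_k^2\le C\bar S^2/n_e.\tag{16}
$$

By Lemma 1,

$$
\frac{\hat S_x(u)}{\bar S}=1+O_{\mathbb P}(n_e^{-1/2}+\varepsilon),\qquad\frac{\hat S_x(u)}{\bar S}(\hat\xi-\bar\xi)=\sum_k\zeta_k+O_{\mathbb P}(\varepsilon).
$$

This proves (14).

For the quantile, use the variable $t=\log\{S_x(u)/S_x(y)\}$. Then $d\log y/dt=1/g(y,x)$, which differs from $\xi(x)$ by at most $L^3S_x(u)^\beta e^{-\beta t}$. Integration gives

$$
\log\mathcal Q_x(\tau)=\log u+\xi(x)\log\frac{S_x(u)}{1-\tau}+O\big(S_x(u)^\beta\big).
$$

Subtracting this from $\log\widehat{\mathcal Q}_x(\tau)$ proves (15). ∎

**Proof of Theorem 5.** Since $n_e\ge NqS_x(u)$, Assumption 3 implies $n_e\to\infty$. It also implies $\sqrt{n_e}\,d\to0$. Put $\varsigma^2=n\mathbb E\zeta_1^2$. By (13), $n\mathbb E\zeta_1^4=o(\varsigma^4)$. Lyapunov's theorem gives $\sum_k\zeta_k/\varsigma\to\mathcal N(0,1)$, and Chebyshev's inequality gives $\sum_k\zeta_k^2/\varsigma^2\to1$ in probability.

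By (16), replacing $\bar\xi$ with $\hat\xi$ changes the Euclidean norm of $(\zeta_k)_k$ by $|\hat\xi-\bar\xi|\,O_{\mathbb P}(n_e^{-1/2})=o_{\mathbb P}(\varsigma)$. With Lemma 1, this gives $\widehat{\mathrm{se}}/\varsigma\to1$ in probability. The first limit now follows from (14).

The quantity $\log\{S_x(u)/(1-\tau)\}$ tends to infinity, and by (9) it is at least $(c/L)\log u$. The remainder in (15) is therefore negligible, which gives the second limit. ∎

The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *Along admissible sequences, $n\ge c\rho^{-2}$. With probability tending to one, Step 1 is well defined and gives*

$$
\rho_J\asymp\rho,\qquad u\ge1,\qquad H(u)\ge1/4,\qquad S_x(u)\asymp N^{-1}\rho^{-2-p/s}.
$$

**Lemma 3.** *There is an absolute constant $C$ such that, for every $m\ge3$, every $n$ and every Borel set $A$,*

$$
\mathbb E\Big|\frac1N\sum_k\omega_k\mathbf 1\{X_k^*\in A\}-\mathbb P(X\in A)\Big|\le Cn^{-1/m}.
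$$

**Proof of Theorem 4(a).** Condition on the first half of the blocks, on the event of Lemma 2. For the second half we have $n_e=N'qS_x(u)\asymp\rho^{-2}$ and $\Delta\le C\rho$. Since $N'q\ge n_e$ and $n\ge c\rho^{-2}$, we also have $\varepsilon\le C\rho$. By (9) and (11), for large $N$,

$$
S_x(u)^\beta\le C\rho,\qquad S_x(u)\ge1/N,\qquad\log u\le L\log N\le L\log\frac1{1-\tau}.
$$

Proposition 1 gives (5) and (6).

Since $n^{-1/m}=\eta^{1+p/s}$, Lemma 3 and the smoothness of $f$ give, unconditionally,

$$
\mathbb E|\hat f-f(x)|\le L\eta+Cn^{-1/m}\eta^{-p/s}\le C\eta.
$$

Also $N_1/(N'|R_1|)=f(x)+O_{\mathbb P}(\rho)$. As $\hat f\in[1/L,L]$, it follows that

$$
\log\frac{\widehat{\mathcal Q}_x^-(\tau)}{\widehat{\mathcal Q}_x^+(\tau)}=\hat\xi\log\frac{N_1}{N'|R_1|\hat f}=O_{\mathbb P}(\rho+\eta).
$$

This proves (7). ∎

### 4.3 Lower bounds

For $0<t\le1$, put $\phi_t(x')=(t-\|x'-x\|^s)_+$. This function is $s$-Hölder with constant $1$ and vanishes outside $A(t)$.

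**Lemma 4.** *Let $X$ have a positive continuous density $f$. Let $\phi=a\phi_t$ with $0<t\le a$ and $a$ small, and put $I=\int\phi$, so that $I\le2^pat^{1+p/s}$. There are laws $P_0,P_1$, within total variation distance $I$ of $P$, and a number $y_0\le1$ with $S_x(y_0)>0$, such that:*

1. *the laws of $\mathcal O^-$ under $P_0$ and $P_1$ are within total variation distance $n(2I)^m$;*
2. *for $y\ge y_0$, each $S_{j,x'}(y)$ is proportional to $S_{x'}(y)$, and $S_{0,x}(y)\ge\{1+at/(2f(x))\}\,S_{1,x}(y)$.*

*If $P\in\mathcal P(L)$, the bound on $a$ can be chosen to depend only on $p,s,\beta,L$, and so that $P_0,P_1\in\mathcal U(P)$.*

*Proof.* Choose $y_0\le1$ with $F(y_0)\le I$ and $S_x(y_0)>0$. Let $U$ be the uniform law on $[y_0-1,y_0]$, and set

$$
P_0=(1-I)P+(If\,dx')\otimes U,\qquad P_1=(1-I)P+(\phi\,dx')\otimes U.
$$

These laws agree on $\{y>y_0\}$. They have the same response distribution, which gives mass at most $2I$ to $(-\infty,y_0]$. By (1), the laws of one pair agree outside an event of probability at most $(2I)^m$. This proves statement 1.

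The covariate densities are $f_0=f$ and $f_1=(1-I)f+\phi$. For $y\ge y_0$,

$$
S_{j,x'}(y)=\frac{(1-I)f(x')}{f_j(x')}\,S_{x'}(y).
$$

At $x$, the ratio of the two factors is $1-I+at/f(x)$. Since $I/(at)\le2^pa^{p/s}$, statement 2 follows.

If $P\in\mathcal P(L)$, the functions $f_j-f$ and $(1-I)f/f_j-1$ have supremum norm and Hölder constant $O(a)$, and $g$ is unchanged. So $P_j\in\mathcal P(2L)$ for small $a$. Finally, $z_m(P_j)\le z_m(P)$, and $S_{j,x}\ge S_x/2$ on $[1,\infty)$. Hence $v_m(P_j)\ge v_m(P)/2$. ∎

**Proof of Theorem 3.** (a) Pass to a subsequence on which $m\ge c\log n$. Apply Lemma 4 with a fixed $t=a$ so small that $2I<e^{-1/c}$. Then $n(2I)^m\to0$. For small $\epsilon>0$ and large $n$, statement 2 shows that the two events

$$
\big\{|S_{j,x}(\widehat{\mathcal Q})/(1-\tau_n)-1|\le\epsilon\big\},\qquad j=0,1,
$$

are disjoint. Their probabilities under $P_0$ and $P_1$, respectively, cannot both tend to one.

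(b) Couple the samples so that they have the same covariates, with $Y_i'\le Y_i$ for all $i$ and $Y_i'=Y_i$ when $X_i\notin A$. If no concomitant of the first sample lies in $A$, the two sets of observations coincide. ∎

**Lemma 5.** *Let $P$ and $P_1$ have the same covariate law, the same conditional laws on $(-\infty,1]$, and positive conditional densities on $(1,\infty)$. Put*

$$
r(x',y)=\frac{\partial_y\log F_{1,x'}(y)}{\partial_y\log F_{x'}(y)}\quad\text{for }y>1,\qquad r(x',y)=1\quad\text{for }y\le1.
$$

*If $r$ and $\log r$ are $P$-integrable, the Kullback–Leibler divergence between the laws of $\mathcal O^+$ under $P$ and $P_1$ is*

$$
N\,\mathbb E_P\big[F(Y)^{m-1}(r-1-\log r)(X,Y)\big].\tag{17}
$$

*Proof.* Given the covariates of a block, its maximum occurs at position $j$ and in $dy$ with probability $F_{X_j}(dy)\prod_{i\ne j}F_{X_i}(y)$. The log-likelihood ratio of $P$ to $P_1$ for one block is thus

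$$
-\log r(X^*,Z)+\sum_{i=1}^m\int_Z^\infty\{r(X_i,y)-1\}\frac{F_{X_i}(dy)}{F_{X_i}(y)}.
$$

Take expectations. Use (1) for the first term, and $\mathbb P(Z<y\mid X_i)=F_{X_i}(y)F(y)^{m-1}$ for the others. ∎

**Proof of Theorem 4(b).** We use the two-point bound. If the laws of the observations are within total variation distance $1/2$, then under one of them any estimator misses its target by at least half the separation, with probability at least $1/4$.

*The alternative.* We change the tail index near $x$. We offset this change at lower levels, which the maxima rarely visit, so that the conditional survival function is preserved where maxima become frequent.

Define $t_0$ by $S_x(e^{t_0})=\rho^{1/\beta}$, and put $t_1=\max(t_0,\log z_m)$. By (9) and (11),

$$
c\log N\le t_0\le t_1\le L\log N,\qquad S_x(e^{t_1})=N^{-1}\rho^{-2-p/s}\ge N^{-1+2\delta'}.\tag{18}
$$

Let $\chi(t)=-(t_1-t_0)/t_0$ for $0\le t<t_0$, and $\chi(t)=1$ for $t\ge t_0$. Put $\Xi(t)=\int_0^t\chi$. Then

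$$
|\chi|\le C,\qquad\Xi\ge-t_1,\qquad|\Xi(t)|\le|t-t_1|,\qquad\Xi(t)=t-t_1\quad\text{for }t\ge t_0.
$$

Let $a>0$ be a small constant. Let $P_1$ have the same covariate law as $P$ and the same conditional laws below $1$. For $t\ge0$, set

$$
g_1(e^t,x')=g(e^t,x')-a\phi_\rho(x')\chi(t),\qquad S_{1,x'}(e^t)=S_{x'}(e^t)\,e^{a\phi_\rho(x')\Xi(t)}.
$$

Its index is given by $1/\xi_1=1/\xi-a\phi_\rho$.

*The alternative belongs to $\mathcal U(P)$.* For small $a$, the range and Hölder conditions hold with constant $2L$. For $x'\in A(\rho)$,

$$
|g_1(e^t,x')-1/\xi_1(x')|\le LS_{x'}(e^t)^\beta+Ca\rho\,\mathbf 1\{t<t_0\}.
$$

Since $\rho\log N\to0$, formula (10) gives $S_{x'}(e^t)\ge\rho^{1/\beta}/2$ for $t<t_0$. Also $S_{1,x'}\ge e^{-a\rho t_1}S_{x'}=(1-o(1))S_{x'}$. So the last display is at most $2LS_{1,x'}(e^t)^\beta$ for small $a$ and large $N$. Hence $P_1\in\mathcal P(2L)$.

At $y=z_me^{1/(2L)}$, the ratio $S_{1,x'}(y)/S_{x'}(y)$ tends to one uniformly in $x'$. By (9), $P_1(Y>y)\le S(z_m)$ for large $N$, so $z_m(P_1)\le y$. Therefore $v_m(P_1)\ge(1-o(1))e^{-1/2}v_m\ge v_m/2$.

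*The divergence.* In Lemma 5,

$$
r=\frac{g_1}{g}\cdot\frac{S_{1,x'}}{S_{x'}}\cdot\frac{F_{x'}}{F_{1,x'}},
$$

and $r=1$ outside $A(\rho)$. Both $g_1/g$ and $\log S_{1,x'}/\log S_{x'}$ lie within $Ca\rho$ of $1$. The function $v\mapsto1-e^{-v}$ is increasing, concave and zero at the origin, so the same is true of $F_{1,x'}/F_{x'}$. Thus $|\log r(x',e^t)|\le Ca\rho(1+|t-t_1|)$. For large $N$ this gives

$$
(r-1-\log r)(x',e^t)\le Ca^2\rho^2e^{|t-t_1|/(2L)}.
$$

Fix $x'\in A(\rho)$, and integrate against $F^{m-1}\,dF_{x'}$. By (9), the region $t>t_1$ contributes at most $Ca^2\rho^2S_{x'}(e^{t_1})$. If $t_1=t_0$, then $r=1$ for $t<t_1$ and nothing remains.

Otherwise $e^{t_1}=z_m>1$, and $mS(z_m)\ge1-H(z_m)=1/2$. For $j\ge0$, consider the region $t\in[t_1-j-1,\,t_1-j]\cap[0,\infty)$. By (9), its $F_{x'}$-mass is at most $e^{L(j+1)}S_{x'}(z_m)$, and on it $F^{m-1}\le\exp(-e^{j/L}/4)$. The resulting series in $j$ converges, so these regions also contribute at most $Ca^2\rho^2S_{x'}(e^{t_1})$ in total.

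By (10) and (18), the divergence (17) is at most

$$
Ca^2N\rho^{2+p/s}S_x(e^{t_1})=Ca^2.
$$

For small $a$, Pinsker's inequality makes the total variation distance at most $1/2$. If $\rho=\rho_0$, then $t_1=t_0$ and the factor $F^{m-1}$ was not used. Without that factor, (17) is the divergence between the complete samples, by Lemma 5 with $m=1$. The bound then holds for the complete samples too.

*The separation.* We have $\xi_1(x)-\xi(x)\ge a\rho/L^2$. Put $t^*=\log\mathcal Q_x(\tau)$. By (9), (18) and $1-\tau\le1/N$,

$$
t^*-t_1\ge\frac1L\log\frac{S_x(e^{t_1})}{1-\tau}\ge\frac{2\delta'}L\log\frac1{1-\tau}.
$$

Moreover, $S_{1,x}(e^{t^*})=(1-\tau)e^{a\rho(t^*-t_1)}$ and $g_1\le2L$. The two log-quantiles therefore differ by at least $a\rho(t^*-t_1)/(2L)$. This proves the claims for (5) and (6).

*The pairs alone.* Apply Lemma 4 with $t=a\eta$. Then $I\le2^pa^2n^{-1/m}$, so $n(2I)^m\le(2^{p+1}a^2)^m\le1/2$ for small $a$. By statement 2 and (9), the two log-quantiles differ by at least $c\eta$. The lower bound for (6) also applies to estimators based on $\mathcal O^-$. The larger of the two bounds is at least half their sum, which proves the claim for (7). ∎

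## 5 Conclusion

A block maximum with concomitant $x$ does not behave like the maximum of $m$ responses at $x$. Under proportional tails, the covariate effect appears only in how often such maxima occur. Turning that frequency into a conditional probability requires the covariate density, which the pairs cannot supply unless $m=o(\log n)$. When the other covariates are recorded, rank weighting matches the complete-sample rate up to an explicit polynomial block size, and remains optimal beyond it.

The rates are proved for heavy tails, independent observations and known $(s,\beta,L)$. They exclude the boundary $Nv_m=N^{o(1)}$. The normal limit assumes a forest grown on separate data. Adaptation to $(s,\beta)$ and serial dependence are not treated here.

## Appendix A. Proof of Lemma 2

By (1), (10) and (11),

$$
1\ge\mathbb P(X^*\in A(\rho),\,Z>z_m)\ge cm\rho^{p/s}v_m.
$$

Hence $n\ge cN\rho^{p/s}v_m\ge c\rho^{-2}$, and in particular $n\to\infty$.

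Define $z^-$ and $z^+$ like $z_m$, with $1/4$ and $3/4$ in place of $1/2$. Then $z^-\le\tilde z\le z^+$ with probability tending to one. If $z^+>1$, then $S(z^+)\ge1/(4m)$ and $S(z^-)\le2/m$. So $z^+/z^-\le8^L$ in all cases, by (9), and $S_x(z^\pm)\asymp v_m$.

Let $M_j(y)$ count the pairs of the first half that lie in $A(\rho_j)\times[y,\infty)$. It is binomial, with a continuous nonincreasing mean $\bar M_j(y)$. By (1), for $y\ge z^-$,

$$
\bar M_j(y)\asymp N\,\mathbb P(X\in A(\rho_j),\,Y>y).\tag{19}
$$

If $\rho_j=O(\rho)$ and $\log y=O(\log N)$, then by (10) the right side is of order $N\rho_j^{p/s}S_x(y)$. For large $N$, the constants in this comparison do not depend on the two $O$ bounds. Thus

$$
\bar M_j(z^\pm)/l_j\asymp Nv_m\rho_j^{2+p/s}.
$$

Choose a large constant $C_1$. The first $j$ with $\rho_j\ge C_1\rho$ has $\bar M_j(z^+)\ge2l_j$. Indices with $\rho_j\le\rho/C_1$ exist only if $Nv_m\rho^{2+p/s}=1$, and they have $\bar M_j(z^-)\le l_j/2$. By Chebyshev's inequality, each of these counts falls on the other side of $l_j$ with probability at most $2/l_j$. These probabilities sum to $O(\rho^2)$. With probability tending to one, $J$ therefore exists and $\rho/C_1<\rho_J\le2C_1\rho$.

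Only boundedly many $j$ lie in this range. For each, apply Chebyshev's inequality at the points where $\bar M_j$ equals $l_j/2$ and $2l_j$, taking $y=-\infty$ if the value is not attained. This shows that $l_J/2\le\bar M_J(u)\le2l_J$ with probability tending to one.

Since $u\ge\tilde z\ge z^-$, we have $u\ge1$ and $H(u)\ge1/4$, and (19) applies at $u$. Together with (9), it gives $\log u=O(\log N)$. Hence $N\rho^{p/s}S_x(u)\asymp l_J\asymp\rho^{-2}$. ∎

## Appendix B. Proof of Lemma 3

Put $\vartheta=1-1/m\ge2/3$ and $\psi(t)=m^{-1}\max(t,1/n)^{-\vartheta}$. The estimator equals $n^{-1}\sum_k\psi(r_k/n)\mathbf 1\{X_k^*\in A\}$. The variables $U_k=H(Z_k)$ are uniform, and (1) gives

$$
\mathbb P(X\in A)=\mathbb E\big[m^{-1}U_1^{-\vartheta}\mathbf 1\{X_1^*\in A\}\big].
$$

First replace $r_k/n$ by $U_k$. The bias and variance of the resulting average are at most

$$
\int_0^{1/n}m^{-1}t^{-\vartheta}\,dt=n^{-1/m}\qquad\text{and}\qquad\frac1n\int_0^1\psi^2\le\frac{4}{m^2}\,n^{-2/m}.
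$$

It remains to bound the effect of the replacement. Let $U_{(j)}$ be the order statistics, and put $D_j=|\psi(U_{(j)})/\psi(j/n)-1|$. For $j\le2$ we have $D_j\le1$. For $j\ge3$ we have $D_j\le|j/(nU_{(j)})-1|$. The moments

$$
\mathbb EU_{(j)}^{-1}=\frac n{j-1},\qquad\mathbb EU_{(j)}^{-2}=\frac{n(n-1)}{(j-1)(j-2)}
$$

then give $\mathbb ED_j^2\le(j+2)/\{(j-1)(j-2)\}\le9/j$. The expected effect of the replacement is therefore at most

$$
\frac3n\sum_{j=1}^n\psi(j/n)\,j^{-1/2}\le n^{-1/m}\sum_{j\ge1}j^{-7/6}.
$$

This completes the proof. ∎
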